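# A Short Proof of Exponential Convergence for Sampled Call Center Staffing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a convergence theorem of Atlason, Epelman and Henderson. The theorem concerns finitely many staffing plans with deterministic costs, and constraints estimated from independent replications. Suppose that the constraint variables have an exponential moment and that some optimal plan is strictly feasible. Then, outside an event of exponentially small probability, the sampled problem has only truly optimal solutions and retains every strictly feasible optimal plan. Our proof follows only the signs of the constraint values. It replaces large deviations theory by one inequality read off from the exponential series, and it gives explicit constants. Almost sure convergence follows from the same sign argument with only a first moment.

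**Keywords:** sample average approximation, call centers, stochastic constraints, cutting planes

## 1. Introduction

This paper gives a simpler proof that a simulated staffing problem identifies the solutions of the true problem at an exponential rate. A call center manager wants the cheapest staffing plan that meets a service target in every period. Expected service levels are usually unavailable in closed form, so they are replaced by averages over $n$ simulated days. The question is whether the resulting problem has the right solutions.

Atlason, Epelman, and Henderson (2004), abbreviated AEH, answer this question when the set of plans is finite and some optimal plan meets every target strictly. They prove almost sure convergence under a first moment condition (their theorem 4) and an exponential rate under an exponential moment condition (their theorem 8). We take the second statement as their main theorem. Its proof characterizes the success event, introduces separate margins for feasible and infeasible plans, and selects a violated constraint for each competing infeasible plan. It then passes to two-sided estimation errors, which are bounded by a large deviations theorem of Dai, Chen, and Birge (2000).

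Related proofs also go through large deviations. Kleywegt, Shapiro, and Homem-de-Mello (2002) treat finite problems with a sampled objective, and Wang and Ahmed (2008) treat sampled constraints. The standard argument, presented for example by Chen and Luedtke (2022), bounds each error through the Legendre transform of a logarithmic moment generating function. It then needs the further fact that this transform is positive away from the mean. Vogel (1994) gives general almost sure stability results, and Cezik and L'Ecuyer (2008) carry the AEH approach over to multiskill centers.

Szechtman and Yücesan (2008) and Hunter and Pasupathy (2013) are closest to our point of view. They study the event that an estimate falls on the wrong side of a constraint threshold, and use its large deviations rate to allocate simulation effort. We use the same event but do not need its rate function.

Our contribution is a proof in two short steps. First, the conclusion holds whenever the sample gets the sign of every nonzero constraint value right (lemma 2). Second, a sample mean has the wrong sign with exponentially small probability (lemma 5). The second step uses an exponential weight proportional to the mean itself, so one computation covers satisfied and violated constraints alike. No case distinction, rate function, differentiation or limit theorem is needed, and no result is imported.

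The tools are classical. Exponential weighting goes back to Bernstein and to Chernoff (1952), and bounding a moment generating function by its series is standard (see Vershynin (2018)). We claim only the shorter route to the theorem, which is the simplest complete one we know.

Section 2 states the problem and section 3 recalls the cutting plane method. Section 4 proves the two convergence theorems; the proof of the main one consists of lemma 2, lemma 5 and the few lines following theorem 6. Section 5 applies the argument to the cuts, and section 6 concludes.

## 2. Call center staffing

### 2.1. Formulation and notation

There are $p$ periods. A zero-one matrix $A$ records the periods covered by each work schedule, and $c$ is the vector of schedule costs. The numbers of employees on the schedules form a nonnegative integer vector $x$ in a compact set $X$. Let $Y$ be the set of nonnegative integer vectors $y$ with $Ax\ge y$ for some such $x$, and let $f(y)$ be the least cost $c^Tx$ of covering $y$. The set $Y$ is finite.

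Let $\xi$ describe one random day. Of the $N^i(\xi)$ calls arriving in period $i$, a number $S^i(y,\xi)$ are answered on time under plan $y$. Given a target fraction $l^i\in[0,1]$, put
$$G^i(y,\xi)=S^i(y,\xi)-l^iN^i(\xi),\qquad g^i(y)=E[G^i(y,\xi)].$$
We assume throughout that each $G^i(y,\xi)$ is integrable. The staffing problem is
$$\min\{f(y):\ y\in Y,\ g(y)\ge 0\}, \tag{1}$$
where vector inequalities are componentwise. Write $F^*$ for its optimal value and $Y^*$ for its set of optimal solutions. The strictly feasible optimal solutions form the set
$$Y_0^*=\{y\in Y^*:\ g^i(y)>0\text{ for all }i\}.$$

### 2.2. The sample average approximation

Let $\xi^1,\xi^2,\dots$ be independent copies of $\xi$, and let $\bar g_n(y)=n^{-1}\sum_{d=1}^nG(y,\xi^d)$. The sampled problem is
$$\min\{f(y):\ y\in Y,\ \bar g_n(y)\ge 0\}, \tag{2}$$
and $Y_n^*$ is its set of optimal solutions. Except in corollary 7, our results hold for any finite $Y\subset\mathbb R^p$, any real-valued $f$ and any integrable $G$.

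## 3. The cutting plane method

AEH solve (2) by a version of the method of Kelley (1960). It uses slope vectors $\bar q_n^i(z)\in\mathbb R^p$ supplied by the simulation.

**Algorithm 1.** Begin with no cuts.

*Step 1.* Let $z$ minimize $f$ over the points of $Y$ that satisfy all current cuts. If there are no such points, report infeasibility and stop.

*Step 2.* If $\bar g_n(z)\ge0$, return $z$.

*Step 3.* For each $i$ with $\bar g_n^i(z)<0$, add the cut
$$\bar g_n^i(z)+\bar q_n^i(z)^T(y-z)\ge 0 \tag{3}$$
on the variable $y$, and return to step 1.

The following is the argument of AEH, arranged for use in section 5.

**Lemma 1.** Algorithm 1 terminates. If $y^\circ\in Y$ satisfies every cut generated, then the algorithm returns a point $z$ with $\bar g_n(z)\ge0$ and $f(z)\le f(y^\circ)$.

*Proof.* A cut generated at $z$ excludes $z$, so no point of the finite set $Y$ is visited twice. The point $y^\circ$ is a candidate in every execution of step 1. Hence infeasibility is never reported, and every iterate costs at most $f(y^\circ)$. □

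If the $\bar g_n^i$ are concave and the slopes are subgradients, then the left side of (3) is at least $\bar g_n^i(y)$, so every feasible point of (2) satisfies every cut. The algorithm therefore returns an optimal solution of (2) exactly when (2) is feasible. This is theorem 1 of AEH.

## 4. Convergence of the sampled solutions

Let $I=\{(i,y):\ 1\le i\le p,\ y\in Y,\ g^i(y)\ne0\}$. We say that a sample of size $n$ has *correct signs* if
$$g^i(y)\,\bar g_n^i(y)>0\quad\text{for all }(i,y)\in I.$$
Nothing is required of constraints that hold with equality. The next lemma is all that we need to know about the optimization problems.

**Lemma 2.** If $Y_0^*$ is nonempty and the sample has correct signs, then $Y_0^*\subseteq Y_n^*\subseteq Y^*$.

*Proof.* Negative constraint values stay negative, so every feasible point of (2) is feasible for (1) and costs at least $F^*$. Positive values stay positive, so the points of $Y_0^*$, which cost $F^*$, are feasible for (2). Since there is such a point, the optimal value of (2) is $F^*$, and both inclusions follow. □

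### 4.1. Almost sure convergence

The next lemma is immediate from the strong law of large numbers, on which AEH also rely. To leave nothing to citation, we include a direct proof by the recursion of Loynes (1962) and Garsia (1965); see also Fitzsimmons (2021). This subsection is not used in the proof of the main theorem.

**Lemma 3.** Let $Z_1,Z_2,\dots$ be i.i.d. and integrable with mean $\mu\ne0$. With probability 1, $\mu(Z_1+\dots+Z_n)>0$ for all large $n$.

*Proof.* Put $V_d=\mu^2/2-\mu Z_d$ and $W_n=\max_{0\le k\le n}(V_1+\dots+V_k)$. Since $\mu(Z_1+\dots+Z_n)\ge n\mu^2/2-W_n$, it suffices to show that $B=\{W_n\to\infty\}$ has probability 0.

Define $W_n'$ in the same way from $V_2,V_3,\dots$. Then $W_{n+1}=\max(0,V_1+W_n')$, so $B=\{W_n'\to\infty\}$. Thus $B$ is independent of $V_1$, and $W_n1_B$ and $W_n'1_B$ have the same law. Consequently
$$0\le E[(W_{n+1}-W_n)1_B]=E[(W_{n+1}-W_n')1_B]=E[\max(-W_n',V_1)1_B].$$
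The last integrand is bounded in absolute value by $|V_1|$ and tends to $V_11_B$. Dominated convergence gives $0\le E[V_1]P[B]=-\mu^2P[B]/2$, so $P[B]=0$. □

**Theorem 4.** With probability 1, $Y_0^*\subseteq Y_n^*$ for all large $n$. If $Y_0^*$ is nonempty, then with probability 1 also $Y_n^*\subseteq Y^*$ for all large $n$.

*Proof.* There is nothing to prove if $Y_0^*$ is empty. Otherwise apply lemma 3 to $G^i(y,\xi^d)$ for each of the finitely many pairs in $I$. With probability 1 the signs are correct for all large $n$, and lemma 2 applies. □

### 4.2. Exponential rate of convergence

An exponential moment lets us bound the probability of a wrong sign directly.

**Lemma 5.** Let $Z_1,\dots,Z_n$ be i.i.d. with mean $\mu$ and $E[e^{|Z_1|}]\le M<\infty$. Then
$$P[\mu(Z_1+\dots+Z_n)\le0]\le e^{-n\mu^2/(4M)}.$$

*Proof.* Let $t=\mu/(2M)$. Since $|\mu|\le M$, we have $|t|^k\le t^2$ for $k\ge2$, so the exponential series gives $e^{-tz}\le1-tz+t^2e^{|z|}$ for every real $z$. On the event in question, $e^{-t(Z_1+\dots+Z_n)}\ge1$. By Markov's inequality and independence, its probability is at most
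$$\big(E[e^{-tZ_1}]\big)^n\le(1-t\mu+t^2M)^n=\Big(1-\frac{\mu^2}{4M}\Big)^n\le e^{-n\mu^2/(4M)}.\qquad\square$$

**Theorem 6.** Suppose that $Y_0^*$ is nonempty and that, for some $\lambda>0$ and $M<\infty$,
$$E\big[e^{\lambda|G^i(y,\xi)|}\big]\le M\quad\text{for all }i\text{ and all }y\in Y. \tag{4}$$
Let $\Delta=\min_{(i,y)\in I}|g^i(y)|>0$. Then for every $n\ge1$,
$$P[Y_0^*\subseteq Y_n^*\subseteq Y^*]\ge1-\alpha e^{-\beta n},\qquad\text{where }\alpha=p|Y|,\quad\beta=\frac{\lambda^2\Delta^2}{4M}.$$

*Proof.* For $(i,y)\in I$, lemma 5 with $Z_d=\lambda G^i(y,\xi^d)$ gives $P[g^i(y)\bar g_n^i(y)\le0]\le e^{-\beta n}$. There are at most $\alpha$ pairs, so the signs are correct with probability at least $1-\alpha e^{-\beta n}$. Now apply lemma 2. □

Theorem 6 contains theorem 8 of AEH in full. They assume that $Y_0^*$ is nonempty and that $|G^i(y,\xi)|\le\gamma_i\eta_i(\xi)$ with $E[e^{\theta_i\eta_i(\xi)}]<\infty$ for some $\gamma_i,\theta_i>0$, and they conclude that suitable $\alpha,\beta>0$ exist. Their assumption gives (4) with $\lambda=\min_i\theta_i/\gamma_i$ and $M=\max_iE[e^{\theta_i\eta_i(\xi)}]$. The deviation theorem they quote is stated for integer-valued $\xi$, a restriction that plays no role here. We have not tried to optimize the constants.

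A two-point example shows how little more could be removed. Let $p=1$, $Y=\{0,1\}$, $f(y)=y$, $G(1,\xi)=1$ and $G(0,\xi)=\xi$. If $E[\xi]<0$, the inclusions fail exactly when $\xi^1+\dots+\xi^n\ge0$. Thus any proof of theorem 6 also proves a tail bound of the kind in lemma 5. If instead $\xi$ is standard normal, then $Y_0^*$ is empty, and $Y_n^*\not\subseteq Y^*$ with probability $1/2$ for every $n$. So the strict feasibility assumption cannot simply be dropped.

For Poisson arrivals, the constants can be expressed through service fractions alone.

**Corollary 7.** In the model of section 2.1, suppose that $Y_0^*$ is nonempty and that each $N^i(\xi)$ is Poisson with mean $\Lambda_i\ge1$. Let $\varepsilon$ be the smallest nonzero value of $|E[S^i(y,\xi)]/\Lambda_i-l^i|$ over all $i$ and $y\in Y$. Then
$$P[Y_0^*\subseteq Y_n^*\subseteq Y^*]\ge1-p|Y|e^{-n\varepsilon^2/23}.$$

*Proof.* Dividing $G^i$ by $\Lambda_i$ changes neither problem and makes $\Delta=\varepsilon$. We have $|G^i|\le N^i$, and $e^u-1\le(e-1)u$ on $[0,1]$. Hence
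$$E[e^{|G^i|/\Lambda_i}]\le\exp\big(\Lambda_i(e^{1/\Lambda_i}-1)\big)\le e^{e-1}<23/4.$$
Apply theorem 6 with $\lambda=1$. □

## 5. Cutting planes without concavity of the sample average

The guarantee in section 3 requires $\bar g_n$ to be concave, and AEH observed small violations of this property in their experiment. The sign argument allows the requirement to be placed on expected values instead. For related guarantees on sampled cuts in convex minimization, see Bertsimas and Li (2021) and Zhang, Zheng, and Lavaei (2020).

**Proposition 8.** Assume the hypotheses of theorem 6. Suppose that $\bar q_n^i(z)=n^{-1}\sum_{d=1}^nQ^i(z,\xi^d)$, where each component $U$ of each $Q^i(z,\xi)$ has $E[e^{\theta|U|}]<\infty$ for some $\theta>0$. Suppose also that the mean slopes are subgradients of the $g^i$ on $Y$, that is,
$$g^i(y)\le g^i(z)+E[Q^i(z,\xi)]^T(y-z)\quad\text{for all }i\text{ and all }y,z\in Y. \tag{5}$$
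Then there are $\alpha',\beta'>0$ such that, for every $n\ge1$, algorithm 1 returns a point of $Y^*$ with probability at least $1-\alpha'e^{-\beta'n}$.

*Proof.* Fix $y^*\in Y_0^*$, and for each $i$ and $z\in Y$ put
$$H^i(z,\xi)=G^i(z,\xi)+Q^i(z,\xi)^T(y^*-z).$$
This variable has an exponential moment by Hölder's inequality, and its mean is at least $g^i(y^*)>0$ by (5). Apply lemma 5 to small positive multiples of the finitely many variables $H^i(z,\xi)$ and $G^i(y,\xi)$. Outside an event of probability at most $\alpha'e^{-\beta'n}$, the sample has correct signs and every $H^i(z,\cdot)$ has a positive sample mean.

That sample mean is the left side of (3) at $y=y^*$, so $y^*$ satisfies every possible cut. By lemma 1 the algorithm returns a point $z$ with $\bar g_n(z)\ge0$ and $f(z)\le F^*$. Correct signs give $g(z)\ge0$, so $z\in Y^*$. □

The finite differences used by AEH are sample means of this form, with components bounded in absolute value by $N^i(\xi)$. Condition (5) remains an assumption for them, because finite differences of a concave function need not form a subgradient.

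## 6. Conclusions

For a finite problem with deterministic costs and a strictly feasible optimal plan, correct signs are enough to make the sampled solutions correct. A first moment makes the signs correct eventually. An exponential moment makes them correct at an exponential rate, by a single elementary estimate.

Our bound charges for every plan in $Y$, including expensive plans that cannot affect the solution. It would be useful to know how far monotonicity of the service levels can reduce this dependence.
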